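\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\sh}{\mathbin{\|}}
\newcommand{\tr}{\triangleright}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\con}{\mathit{con}}
\newcommand{\bnd}{\mathit{bnd}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\dis}{\mathit{dis}}
\newcommand{\man}{\mathit{man}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Resp}{\mathit{Resp}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\skeleton}{\mathit{skeleton}}
\newcommand{\learner}{\mathit{learner}}
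\newcommand{\CS}{\mathit{CS}}

\title{Learning Minimal Nested Schemas for Unordered XML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to infer a schema for unordered XML from example documents.
Ciucanu and Staworko considered this problem for disjunctive multiplicity
schemas, whose rules are unordered concatenations of disjunctions of symbols.
We remove every restriction on nesting. In a \emph{nested multiplicity schema}
(NMS), a rule is an arbitrary single-occurrence regular expression read under
commutative closure. We prove that the NMS are learnable from positive
examples in polynomial time and data. On every consistent sample,
characteristic or not, our algorithm returns a schema that is minimal for
language inclusion among all consistent NMS. A rule over $n$ symbols has a
characteristic sample of $O(n^2)$ words of length at most $2n$, and a schema
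has one of polynomial total size when trees are stored as directed acyclic
graphs. Once negative examples are admitted, consistency is NP-complete, so the
NMS are then not learnable unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An XML document that stores data rather than text usually attaches no meaning
to the order of siblings. Its schema should say which labels go together under
a node, and in what numbers. Suppose that a collection contains three
\textsl{book} elements, with the following children:
\begin{center}
\begin{tabular}{ll}
first book: & \textsl{title, author}\\
second book: & \textsl{title, author, author, email, email}\\
third book: & \textsl{title, editor, editor, series}
\end{tabular}
\end{center}
Writing $\sh$ for unordered concatenation, we can describe them by the rule
\begin{equation}\label{eq:book}
\textsl{book}\to\textsl{title}\sh
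\bigl((\textsl{author}\sh\textsl{email}^?)^+\mid
(\textsl{editor}^+\sh\textsl{series})\bigr).
\end{equation}
It says that a book has either authors or editors, that exactly the edited
books belong to a series, and that there are never more addresses than authors.

Ciucanu and Staworko~\cite{CiSt13} initiated the study of learning unordered
schemas. Their main theorem states that the \emph{disjunctive multiplicity
schemas} (DMS) of~\cite{BoCiSt13} are learnable from positive examples in
polynomial time and data. They also treat the disjunction-free fragment (MS).
A DMS rule is a concatenation of disjunctions of symbols, with multiplicities
on the symbols and on the disjunctions. Concatenation never occurs below
another operator. Consequently, a DMS cannot tie \textsl{series} to
\textsl{editor}, and it cannot compare the numbers of \textsl{email} and
\textsl{author} children. The same paper observes that the DMS form a fragment
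of the \emph{single-occurrence regular expressions} (SOREs) under commutative
closure, and that algorithms for SOREs do not help because they depend on the
order of the input.

In this paper we learn that whole class. We call its members \emph{nested
multiplicity expressions} (NME), and the corresponding schemas \emph{nested
multiplicity schemas} (NMS). The result goes beyond~\cite{CiSt13} in three
respects.
\begin{itemize}
\item \emph{The class.} The operators $\mid$, $\sh$, $?$, $+$ and $*$ may be
nested freely. The resulting languages include non-regular ones, such as that
of $((a\mid b)\sh(c\mid d^?))^*$, in which $a$ and $b$ together occur at least
as often as $c$ and $d$ together.
\item \emph{Minimality.} The schema returned is minimal among all NMS
consistent with the sample. For rules of this generality, it is not evident
that a minimal one can be found in polynomial time at all.
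\item \emph{The data.} We bound the total size of the characteristic sample,
with trees stored as directed acyclic graphs (DAGs), and not only its
cardinality. For DMS, such a bound was announced as future work
in~\cite{CiSt13}.
\end{itemize}
The algorithm has two phases. The first looks only at which symbols occur, and
builds a tree that we call the \emph{skeleton}. The second keeps the skeleton
fixed and adds counting constraints for as long as the sample permits.
Table~\ref{tab:results} places our theorems next to the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\emph{Class} & \emph{Positive examples} & \emph{Positive and negative examples}\\\hline
MS & Yes~\cite{CiSt13} & Yes~\cite{CiSt13}\\\hline
DMS & Yes (\cite{CiSt13}, see Remark~\ref{rem:dms}) & No~\cite{CiSt13}\\\hline
NMS & \textbf{Yes} (Th.~\ref{th:main}) & \textbf{No} (Th.~\ref{th:neg})\\\hline
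\end{tabular}
\caption{Learnability in polynomial time and data. The negative entries assume
$\mathrm{P}\neq\mathrm{NP}$.}\label{tab:results}
\end{table}

\noindent\textbf{Related work.}
For ordered XML, Bex et al.~\cite{BNSV10} learn SOREs from positive examples.
Freydenberger and K\"otzing~\cite{FrKo15} compute in polynomial time a SORE
that is minimal for the sample, or \emph{descriptive} in the sense of
Angluin~\cite{An80}. Our theorem is the unordered counterpart of theirs. Both
of these works start from the pairs of adjacent symbols in the examples, and
unordered words have no such pairs.

Several later papers add interleaving to SOREs. Peng and Chen~\cite{PeCh15}
treat a disjunction-free class. Li et al.~\cite{LCZZ19} aim at unrestricted
interleaving, but Wang and Zhang~\cite{WaZh21} show that their algorithm
reaches only a subclass, which excludes an iterated interleaving of two
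symbols. Ye et al.~\cite{Ye23} train a neural network to find such
expressions. On the unordered side, Li, Chen and Chen~\cite{LCC23} search
heuristically for DMS rules, and for a generalization of them, given examples
of both signs. Groz et al.~\cite{GLSW21} give a sound and complete learner for
RDF schemas whose rules have neither disjunction nor grouping. Richer unordered
formalisms have been studied for validation and containment, notably the
interval expressions of~\cite{BoCiSt15} and the single-occurrence regular bag
expressions of~\cite{SBLHPS15}. The NME are the latter without numeric
intervals. We know of no earlier polynomial learning algorithm for them, with
or without minimality.

We borrow the following ideas. Lemma~\ref{lem:interval} is the interval method
for membership from~\cite{SBLHPS15}. Describing a single-occurrence expression
by conflicts and dependencies between symbols goes back
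to~\cite{GhCoSa07,BoCiSt13,BoCiSt15}. Skeletons are a normalized kind of
feature diagram, whose synthesis from logical implications is studied
in~\cite{CzWa07}. Obtaining a sample from the questions asked by an algorithm
is a device of Goldman and Mathias~\cite{GoMa96}. The passage from rules to
schemas follows~\cite{CiSt13}, where the use of DAGs is also suggested.

\medskip\noindent\textbf{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:framework} fix the notation and the
learning model. Section~\ref{sec:skeleton} presents the first phase and
Section~\ref{sec:nme} the second. Section~\ref{sec:nms} lifts the result to
schemas, Section~\ref{sec:neg} deals with negative examples, and
Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The alphabet $\Sigma$ is finite and totally ordered, and it is part of the
input. Our algorithms use the order to make all their choices
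deterministically. A family of sets is \emph{laminar} if any two of its members
are disjoint or comparable by inclusion.

\medskip\noindent\textbf{Unordered words and trees.}
A \emph{word} is a multiset $w:\Sigma\to\mathbb N_0$. We write $\eps$ for the
empty word, $|w|$ for the length, $\uplus$ for the sum of words or of
languages, and $w|_X$ for the restriction to $X\subseteq\Sigma$. The $j$-fold
sums are $w^j$ and $L^j$, with $L^0=\{\eps\}$. The \emph{support} of $w$ is the
set of symbols occurring in it. A word \emph{meets} $X$ if its support
intersects $X$, and is \emph{over} $X$ if its support is included in $X$. It
\emph{contains} $v$ if $v\le w$ pointwise, and it is \emph{$i$-bounded} if no
symbol occurs more than $i$ times. For any object $O$ built from symbols,
$\Sigma(O)$ is the set of its symbols, and meeting $O$ means meeting
$\Sigma(O)$.

Trees are finite, rooted, unordered and labeled by $\Sigma$. The labels of the
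children of a node form its \emph{children word}.

\medskip\noindent\textbf{Nested multiplicity schemas.}
An NME is an expression of the grammar
\[
E ::= a \quad\big|\quad E^? \quad\big|\quad E^+ \quad\big|\quad (E\mid E)
\quad\big|\quad (E\sh E)
\]
in which no symbol occurs twice. Its language is given by $L(a)=\{a\}$ and
\begin{align*}
L(F^?)&=L(F)\cup\{\eps\}, & L(F^+)&=\textstyle\bigcup_{j\ge1}L(F)^j,\\
L(F\mid G)&=L(F)\cup L(G), & L(F\sh G)&=L(F)\uplus L(G).
\end{align*}
We abbreviate $(F^+)^?$ to $F^*$, and we disregard the order of the two
operands of a binary operator. We write $E\equiv F$ if $L(E)=L(F)$, and call
$E$ \emph{nullable} if $\eps\in L(E)$. There is one further NME, $\epsilon$,
with language $\{\eps\}$. It is never a subexpression, and the term
``expression'' will exclude it.

\begin{definition}
An NMS $S$ consists of a root label and an NME $R_S(a)$ for each $a\in\Sigma$.
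Its language $L(S)$ is the set of trees that have this root label and in which
every node labeled $a$ has its children word in $L(R_S(a))$.
\end{definition}

We use two elementary operations.
\begin{itemize}
\item \emph{Restriction.} If $L(E)$ has a word over $X$, then its words over
$X$ form the language of an NME. To obtain it, replace the other symbols by
$\emptyset$ and simplify the constants away.
\item \emph{Pruning.} Every $w\in L(E)$ contains a $1$-bounded word of $L(E)$,
which can be chosen to retain any one given symbol of $w$. To obtain it, go
top-down through a derivation of $w$ and keep a single repetition of each
iteration.
\end{itemize}

\noindent\textbf{Counting repetitions.}
Let $J_E(w)=\{j\in\mathbb N_0 : w|_{\Sigma(E)}\in L(E)^j\}$, and let
$\ell_E(w)=\min J_E(w)$. Throughout, $\min\emptyset=\infty$. Define also
\[
u_a(w)=w(a),\quad u_{F\mid G}=u_F+u_G,\quad u_{F\sh G}=\min(u_F,u_G),\quad
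u_{F^?}=\infty,\quad u_{F^+}=u_F.
\]

\begin{lemma}[cf.~\cite{SBLHPS15}]\label{lem:interval}
The value $\ell_E(w)$ is computable in polynomial time, and we have
$\ell_{F\mid G}=\ell_F+\ell_G$ and $\ell_{F^?}=\ell_F$. If $\ell_E(w)$ is
finite, then $J_E(w)$ consists of the integers from $\ell_E(w)$ to $u_E(w)$.
In that case $\ell_F(w)$ is finite for every subexpression $F$, and
$\ell_F(w)\le u_G(w)$ for every subexpression $F\sh G$.
\end{lemma}
\begin{proof}
We omit the argument $w$. Operands have disjoint alphabets, so
\begin{gather*}
J_a=\{w(a)\},\qquad J_{F\mid G}=J_F+J_G,\qquad J_{F\sh G}=J_F\cap J_G,\\
J_{F^?}=\{j:\exists i\in J_F.\ i\le j\},\qquad
J_{F^+}=(J_F\cap\{0\})\cup\{j\ge1:\exists i\in J_F.\ i\ge j\}.
\end{gather*}
All claims follow by induction.
\end{proof}

\noindent\textbf{Conflicts.}
The set $\con(E)$ of \emph{conflicts} of $E$ consists of words of length two:
\begin{gather*}
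\con(a)=\{aa\},\qquad \con(F^?)=\con(F),\qquad \con(F^+)=\emptyset,\\
\con(F\sh G)=\con(F)\cup\con(G),\\
\con(F\mid G)=\con(F)\cup\con(G)\cup\{xy: x\in\Sigma(F),\ y\in\Sigma(G)\}.
\end{gather*}
An expression without conflicts is \emph{closed}. Structural induction gives
three facts.
\begin{itemize}
\item[(C1)] No word of $L(E)$ contains a conflict of $E$.
\item[(C2)] If $E$ is closed, then $L(E)\uplus L(E)\subseteq L(E)$. Hence
$\ell_E$ takes only the values $0$, $1$ and $\infty$.
\item[(C3)] A conflict of $E$ whose symbols lie in a subexpression $F$ is a
conflict of $F$.
\end{itemize}

\section{Learning framework}\label{sec:framework}

We keep the model of~\cite{CiSt13}, which derives from~\cite{Go67,Hi97}. The
\emph{concepts} are NME, with words as examples, or NMS, with trees as
examples. A \emph{sample} is a finite nonempty set $D$ of examples. A concept
$c$ is \emph{consistent} with $D$ if $D\subseteq L(c)$.

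\begin{definition}\label{def:learn}
A class of concepts is \emph{learnable in polynomial time and data} from
positive examples if some polynomial-time algorithm has both of the following
properties.
\begin{enumerate}
\item \textbf{Soundness.} It returns a consistent concept of the class whenever
there is one, and \emph{null} otherwise.
\item \textbf{Completeness.} Every concept $c$ with $L(c)\ne\emptyset$ has a
\emph{characteristic sample} $\CS_c\subseteq L(c)$, of cardinality polynomial
in the size of $c$, such that the output has language $L(c)$ whenever
$\CS_c\subseteq D\subseteq L(c)$.
\end{enumerate}
\end{definition}

A consistent concept $c$ is \emph{minimal} for $D$ if
$D\subseteq L(c')\subseteq L(c)$ implies $L(c')=L(c)$ for every $c'$ in the
class. The smallest tree of a schema may be exponentially large
\cite[Example~2.3]{CiSt13}. We therefore allow a tree to be given as a DAG,
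possibly with parallel edges, that unfolds to it.

\begin{remark}\label{rem:numeric}
Arbitrary numeric intervals cannot be added to the class, by Gold's
argument~\cite{Go67}. A characteristic sample for $a^*$ is included in
$L(a^{[0,i]})$ for some $i$. On its union with a characteristic sample for
$a^{[0,i]}$, a complete algorithm would have to return both languages.
\end{remark}

\section{Learning skeletons from positive examples}\label{sec:skeleton}

This section describes the first phase. It finds out which symbols require the
presence of which others, and ignores numbers of occurrences.

\begin{definition}
A \emph{skeleton} is an unordered tree whose leaves are distinct symbols and
whose inner nodes have at least two children and are of two kinds.
\begin{itemize}
\item A \emph{$\vee$-node} has no $\vee$-node among its children.
\item A \emph{$\wedge$-node} has one or more \emph{mandatory} children, none of
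them a $\wedge$-node. Its other children are \emph{optional}, and none of them
is a $\vee$-node.
\end{itemize}
We identify a node with its subtree. A word \emph{respects} a skeleton $T$ if,
whenever it meets a $\wedge$-node of $T$, it meets all mandatory children of
that node. The words over $\Sigma(T)$ that respect $T$ form the set $\Resp(T)$.
\end{definition}

Let $\dis(T)$ be the set of children of $T$ if $T$ is a $\vee$-node, and
$\{T\}$ otherwise. Let $\man(T)$ and $\opt(T)$ be the sets of mandatory and of
optional children if $T$ is a $\wedge$-node, and $\{T\}$ and $\emptyset$
otherwise. For skeletons with disjoint alphabets we define three operations.
\begin{itemize}
\item $T\vee U$ is the $\vee$-node with children $\dis(T)\cup\dis(U)$.
\item $T\wedge U$ is the $\wedge$-node with mandatory children
$\man(T)\cup\man(U)$ and optional children $\opt(T)\cup\opt(U)$.
\item $T\tr U$ is the $\wedge$-node with mandatory children $\man(T)$ and
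optional children $\opt(T)\cup\dis(U)$.
\end{itemize}
Their meaning follows directly from the definitions.
\begin{itemize}
\item[(R)] A word respects $T\vee U$ iff it respects $T$ and $U$. It respects
$T\wedge U$ iff, in addition, it meets both or neither. It respects $T\tr U$
iff it respects both and meets $T$ whenever it meets $U$.
\end{itemize}
The skeleton of an expression is given by $\sk(a)=a$,
$\sk(F^?)=\sk(F^+)=\sk(F)$, $\sk(F\mid G)=\sk(F)\vee\sk(G)$, and
\[
\sk(F\sh G)=
\begin{cases}
\sk(F)\wedge\sk(G)&\text{if neither operand is nullable,}\\
\sk(F)\tr\sk(G)&\text{if only $G$ is nullable,}\\
\sk(F)\vee\sk(G)&\text{if both are nullable.}
\end{cases}
\]

\begin{lemma}\label{lem:support}
The words of $L(E^*)$ and of $\Resp(\sk(E))$ have the same supports. Hence
$L(E)\subseteq\Resp(\sk(E))$, and $L(E)\subseteq\Resp(T)$ implies
$\Resp(\sk(E))\subseteq\Resp(T)$.
\end{lemma}
\begin{proof}
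We use induction and (R). Unary operators change neither set. If $E=F\mid G$,
or $E=F\sh G$ with both operands nullable, then $E^*\equiv F^*\sh G^*$.

Let $E=F\sh G$ with $F$ not nullable. We have $L(E)^j=L(F)^j\uplus L(G)^j$, and
a nonempty word of this set meets every non-nullable operand. Conversely, let
$w\ne\eps$ be in $\Resp(\sk(E))$. By induction, its two restrictions have the
supports of words $v\in L(F)^i$ and $v'\in L(G)^j$. We can take $i,j\ge1$,
because $v\ne\eps$, and $v'=\eps$ only if $G$ is nullable. Then
$v^j\uplus v'^{\,i}\in L(E)^{ij}$ has the support of $w$.

The second sentence follows because $\Resp(T)$ contains $\eps$, is closed under
$\uplus$, and is determined by supports.
\end{proof}

We write $D\models X\to Y$ if every word of $D$ that meets $X$ also meets $Y$.
The \emph{cuts} of a skeleton are defined recursively. The only cut of a leaf
$a$ is $\{a\}$. A cut of a $\vee$-node is a union of one cut of each child. A
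cut of a $\wedge$-node is a cut of one of its mandatory children. Then
\begin{equation}\label{eq:cut}
\Resp(T)\models\Sigma(T)\to X\quad\text{iff}\quad X\text{ includes a cut of }T.
\end{equation}
The ``if'' direction is an immediate induction. If $X$ includes no cut, we
construct inductively a nonempty word of $\Resp(T)$ that avoids $X$. At a
$\vee$-node we take the word of a child with no cut inside $X$. At a
$\wedge$-node we add up the words of all mandatory children.

The algorithm fixes a cut and attaches the remaining symbols to parts of it. A
\emph{decomposition} of $V\subseteq\Sigma$ consists of:
\begin{itemize}
\item a nonempty \emph{base} $X\subseteq V$;
\item nonempty sets $X_b\subseteq X$, for $b\in V\setminus X$, that form a
laminar family;
\item for each $Y$ such that $Z_Y=\{b: X_b=Y\}$ is nonempty, a skeleton $U_Y$
with alphabet $Z_Y$ and an operation $\circ_Y\in\{\wedge,\tr\}$.
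\end{itemize}
Let $\mathcal F$ consist of $X$, its singletons, and the sets $X_b$. The
\emph{parts} of $Y\in\mathcal F$ are its maximal proper subsets in
$\mathcal F$. They partition $Y$ if $|Y|\ge2$. We define skeletons $B_Y$ and
$T_Y$ for $Y\in\mathcal F$, from small sets to large ones. If $Y=\{x\}$, then
$B_Y=x$. Otherwise $B_Y$ is the $\vee$ of the $T_{Y'}$ over the parts $Y'$ of
$Y$. We set $T_Y=B_Y\circ_Y U_Y$ if $Z_Y\ne\emptyset$, and $T_Y=B_Y$ otherwise.
The \emph{skeleton of the decomposition} is $T_X$.

\begin{lemma}\label{lem:decomp}
A skeleton has the cut $X$ iff it is the skeleton of a decomposition with base
$X$. For the skeleton $T$ of a decomposition, and with $Y$ ranging over the
sets with $Z_Y\neq\emptyset$, the following hold.
\begin{enumerate}
\item[(a)] A word respects $T$ iff, for every $Y$, it respects $U_Y$, satisfies
$Z_Y\to Y$, and satisfies $Y\to Z_Y$ in case $\circ_Y=\wedge$.
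\item[(b)] For $Y'\subseteq X$, we have $\Resp(T)\models\{b\}\to Y'$ iff
$X_b\subseteq Y'$.
\item[(c)] $\Resp(T)\models Y\to Z_Y$ iff $\circ_Y=\wedge$.
\item[(d)] $\{w|_{Z_Y}:w\in\Resp(T)\}=\Resp(U_Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, each $Y\in\mathcal F$ is a cut of $B_Y$ and of $T_Y$. Conversely,
let $X$ be a cut of $T$. We construct by induction a decomposition in which
$Z_X\ne\emptyset$ exactly when $T$ is a $\wedge$-node. A leaf is trivial. For a
$\vee$-node we unite the decompositions of the children. Each child is a leaf
or a $\wedge$-node, so its base belongs to $\mathcal F$ and is a part of $X$.
For a $\wedge$-node, $X$ is a cut of a mandatory child $N$, which is not a
$\wedge$-node. There is a skeleton $U$ with $T=N\wedge U$ if $T$ has another
mandatory child, and with $T=N\tr U$ if it has none. We extend the
decomposition of $N$ by $Z_X=\Sigma(U)$, $U_X=U$, and this operation.

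By~\eqref{eq:cut}, a word that respects $B_Y$ meets it iff it meets $Y$. With
(R), this gives (a), and thereby the ``if'' directions of (b) and (c) and the
inclusion $\subseteq$ of (d).

For the converses, fix $Y$ and any $x\in Y$. By (a), a word with support
$\{x\}\cup\bigcup_{Y'\ni x}Z_{Y'}$ respects $T$. It contains all of $Z_Y$ and
no symbol of $X$ other than $x$, which proves (b). It still respects $T$ after
its restriction to $Z_Y$ is replaced by any nonempty word of $\Resp(U_Y)$, or
by $\eps$ in case $\circ_Y$ is $\tr$. Since also $\eps\in\Resp(T)$, this proves
(c) and (d).
\end{proof}

\begin{algorithm}[$\skeleton(D,V)$]\label{alg:skeleton}\mbox{}\\
\textbf{Input:} a set $D$ of words, and a nonempty set $V$ of symbols that
occur in $D$.\\
\textbf{Output:} a skeleton with alphabet $V$.
\begin{enumerate}
\item Let $X$ be a minimal subset of $V$ with $D\models V\to X$. Let
$\mathcal F$ consist of $X$ and its singletons.
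\item For each $b\in V\setminus X$ in turn, let $X_b$ be a minimal subset of
$X$ such that $D\models\{b\}\to X_b$ and $\mathcal F\cup\{X_b\}$ is laminar,
and add it to $\mathcal F$.
\item For each $Y$ with $Z_Y\ne\emptyset$, let $U_Y=\skeleton(D,Z_Y)$. Let
$\circ_Y$ be $\wedge$ if $D\models Y\to Z_Y$, and $\tr$ otherwise.
\item Return the skeleton of this decomposition.
\end{enumerate}
\end{algorithm}

Here ``minimal'' refers to inclusion. The sets $X$ and $X_b$ are nonempty
because all symbols of $V$ occur in $D$. In line~1 we start from $V$ and try
once to delete each symbol. In line~2 we start from $Y=X$ and move to a part
$Y'$ of $Y$ with $D\models\{b\}\to Y'$ for as long as there is one. If we stop
at a singleton, it is $X_b$. Otherwise we try once to delete each part of $Y$.
The result is minimal, since a subset of $Y$ that keeps $\mathcal F$ laminar is
a union of parts or lies inside a part.

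The algorithm thus consults $D$ only through tests of the form
$D\models X\to Y$. As $|\mathcal F|<2|X|$, one call makes $O(|V|\,|X|)$ tests.
Different calls have disjoint bases, so there are $O(|V|^2)$ tests in all.

\begin{example}\label{ex:skeleton}
Abbreviate the books of Section~\ref{sec:intro} to
$D_0=\{ta,\ taamm,\ tees\}$, where $m$ stands for \textsl{email}, and let
$m<s<a<e<t$. The first base is $\{t\}$. The recursive call on $\{m,s,a,e\}$
finds the base $\{a,e\}$, with $X_m=\{a\}$ and $X_s=\{e\}$. The output is
$t\wedge((a\tr m)\vee(e\wedge s))$.
\end{example}

\begin{lemma}\label{lem:skeleton}
Let $T=\skeleton(D,V)$, where $D$ may be infinite. All words of $D$ respect
$T$. If they also respect a skeleton $T'$ with alphabet $V$, and
$\Resp(T')\subseteq\Resp(T)$, then $T'=T$.
\end{lemma}
\begin{proof}
We use induction on $|V|$. Items (a)--(d) are those of Lemma~\ref{lem:decomp}.
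The first claim follows from (a).

For the second, note that an implication between subsets of $V$ that holds in
$\Resp(T)$ holds in $\Resp(T')$, and one that holds in $\Resp(T')$ holds in
$D$. By~\eqref{eq:cut}, $X$ therefore includes a cut $X'$ of $T'$, and
$D\models V\to X'$. So $X'=X$ by line~1. Take a decomposition of $T'$ with base
$X$, and mark its components with primes.

By (b), $X'_b\subseteq X_b$ and $D\models\{b\}\to X'_b$ for every $b$. Suppose
that $X'_c=X_c$ for all $c$ treated before $b$. Then $X'_b$ was a candidate in
line~2, so $X'_b=X_b$. Hence the two decompositions have the same sets $X_b$
and $Z_Y$.

By (d), $\Resp(U'_Y)\subseteq\Resp(U_Y)$, and by (a) the words of $D$ respect
$U'_Y$. So $U'_Y=U_Y$ by induction. Finally we apply (c). If $\circ_Y=\wedge$,
then $Y\to Z_Y$ holds in $\Resp(T')$, so $\circ'_Y=\wedge$. If
$\circ'_Y=\wedge$, then it holds in $D$, so $\circ_Y=\wedge$.
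\end{proof}

\begin{corollary}\label{cor:w1}
Equivalent expressions have the same skeleton. For every expression $E$ with
$n$ symbols there is a set $W_1(E)\subseteq L(E)$ of $O(n^2)$ words, all
$1$-bounded, with the following property. If $W_1(E)\subseteq D\subseteq L(E)$,
then $\Sigma(D)=\Sigma(E)$, $\eps\in D$ iff $E$ is nullable, and
$\skeleton(D,\Sigma(D))=\sk(E)$.
\end{corollary}
\begin{proof}
Consider the run of Algorithm~\ref{alg:skeleton} on $L(E)$ and $\Sigma(E)$. By
Lemmas~\ref{lem:support} and~\ref{lem:skeleton} it returns $\sk(E)$, which
therefore depends only on $L(E)$. For each test $X\to Y$ that fails in this
run, take a word of $L(E)$ that meets $X$ but not $Y$, and prune it so that it
still meets $X$. Add a $1$-bounded word of $L(E)$ containing $a$ for each
$a\in\Sigma(E)$, and add $\eps$ if $E$ is nullable. On any $D$ between this set
and $L(E)$, all tests have the same outcomes as on $L(E)$.
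\end{proof}

\section{Learning NME from positive examples}\label{sec:nme}

This section shows that the NME are learnable, with minimal outputs. We first
compare expressions that have the same skeleton, then bring them into a common
form, and then present the second phase.

\medskip\noindent\textbf{Profiles and domination.}
A skeleton $T$ has two \emph{profiles}:
\[
\pr T=(\man(T),\opt(T))\qquad\text{and}\qquad \pr T^?=(\emptyset,\dis(T)).
\]
Either one determines $T$. The \emph{members} of a profile $(P,Q)$ are the
elements of $P\cup Q$. The profile of an expression $E$ is $\pr{\sk(E)}^?$ if
$E$ is nullable, and $\pr{\sk(E)}$ otherwise. We write $P(\cdot)$ for the first
component of a profile, or of the profile of an expression. By the definition
of $\sk$, the profile of $F^+$ is that of $F$, and the profile of $F\sh G$ is
the componentwise union of those of $F$ and $G$.

We extend $u$ to skeletons. At a leaf, $u_a(w)=w(a)$. At a $\vee$-node we take
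the sum over the children, and at a $\wedge$-node the minimum over the
mandatory children. If $w$ meets and respects $N$, then $u_N(w)\ge1$. For a set
$\sigma$ let $u_\sigma=\min_{N\in\sigma}u_N$. Induction on $E$ gives
\[
u_E=u_{P(E)}.
\]
So the profile already determines $u_E$, and only $\ell_E$ remains to be
learned. The skeleton also limits the shape of an expression.
\begin{itemize}
\item[(S1)] A nullable expression whose skeleton is not a $\vee$-node is
equivalent to some $F^?$ with $F$ not nullable. Indeed, a nullable expression
with a binary top operator has a $\vee$-node as skeleton.
\item[(S2)] A non-nullable expression whose skeleton is a $\vee$-node is a
disjunction below zero or more operators $+$. Indeed, a non-nullable
concatenation has a $\wedge$-node as skeleton.
\item[(S3)] Every $E$ has non-nullable subexpressions $E_O$ with $\sk(E_O)=O$,
for $O\in\dis(\sk(E))$, such that $E^*$ is equivalent to the concatenation of
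the $E_O^*$. They are found by descending through unary operators,
disjunctions, and concatenations of two nullable operands.
\end{itemize}

A \emph{bound} of $E$ is a pair $(N,m)$ such that $E$ has a subexpression
$F\sh G$ with $m\in\con(F)$ and $N\in P(G)$. Let $\bnd(E)$ be the set of
bounds. This $F\sh G$ is the lowest subexpression that contains all symbols of
$N$ and $m$, and therefore:
\begin{itemize}
\item[(B)] The bounds of a subexpression $H$ of $E$ are the bounds of $E$ whose
symbols all lie in $H$.
\end{itemize}
We say that $E'$ \emph{dominates} $E$ if they have the same profile,
$\con(E)\subseteq\con(E')$, and $\bnd(E)\subseteq\bnd(E')$.

\begin{lemma}\label{lem:w2}
For every expression $E$ with $n$ symbols there is a set $W_2(E)\subseteq L(E)$
of at most $n(n+1)/2$ words, all $2$-bounded, such that $E$ dominates every $F$
that has the same profile and satisfies $W_2(E)\subseteq L(F)$.
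\end{lemma}
\begin{proof}
Let $m\notin\con(G)$ be a word over $\Sigma(G)$ with $|m|\le2$. We define a
word $\omega(G,m)\in L(G)$ that contains $m$:
\begin{align*}
\omega(a,m)&=a, \qquad\qquad \omega(G^?,m)=\omega(G,m),\\
\omega(G_1\sh G_2,m)&=\omega(G_1,m|_{\Sigma(G_1)})\uplus\omega(G_2,m|_{\Sigma(G_2)}),\\
\omega(G_1\mid G_2,m)&=\omega(G_i,m)\quad\text{for a fixed $i$ such that $m$ is over $\Sigma(G_i)$},\\
\omega(G^+,m)&=\begin{cases}\omega(G,x)\uplus\omega(G,y)&\text{if }m=xy\in\con(G),\\
\omega(G,m)&\text{otherwise.}\end{cases}
\end{align*}
This word is $1$-bounded if $|m|\le1$, and always $2$-bounded. For non-nullable
$G$, induction gives $u_G(\eps)=0$ and $u_G(\omega(G,\eps))=1$. Let $W_2(E)$
consist of the words $\omega(E,m)$ with $|m|=2$ and $m\notin\con(E)$.

Take $F$ as in the statement. By (C1), $\con(F)\subseteq\con(E)$. Suppose that
$(N,m)\in\bnd(F)\setminus\bnd(E)$, and let this bound come from the
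subexpression $F_1\sh F_2$ of $F$, with $m\in\con(F_1)$ and $N\in P(F_2)$.

The skeleton $\sk(F)$ has a $\wedge$-node $K$ with mandatory child $N$ such
that $m$ is over $\Sigma(K)\setminus\Sigma(N)$. Indeed, $\sk(F_1\sh F_2)$ is
such a node, and the three operations either keep a $\wedge$-node or add
children to it.

Now $\sk(E)=\sk(F)$. Every $\wedge$-node of $\sk(E)$ is the skeleton of a
non-nullable subexpression, because the operations create no node other than
the root. Let $H$ be such a subexpression of $E$ for $K$. Since $N\in P(H)$, we
can descend from $H$, through $\sh$ and $+$ only, to a non-nullable $G$ with
$\sk(G)=N$. Let $H'$ be the lowest subexpression that contains $G$ and the
symbols of $m$. It lies on this path, so $H'=H_1\sh H_2$ with $G$ inside $H_2$
and $N\in P(H_2)$.

We have $m\notin\con(H_1)$ because $(N,m)\notin\bnd(E)$, and $m\notin\con(H_2)$
because $H'$ is lowest. So $m$ is not a conflict of $H'$, nor, by (C3), of any
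subexpression above $H'$. Thus $w=\omega(E,m)$ belongs to $W_2(E)$. Its
computation never uses the first case for $+$ at an iteration above $G$: above
$H'$ the word $m$ is not a conflict, and inside $H_2$ at most one of its
letters is left. Hence $w|_{\Sigma(N)}=\omega(G,\eps)$ and $u_N(w)=1$. But
$w\in L(F)$ contains $m$, so (C1) and Lemma~\ref{lem:interval} give
$2\le\ell_{F_1}(w)\le u_{F_2}(w)\le u_N(w)$, a contradiction.
\end{proof}

By Corollary~\ref{cor:w1} and Lemma~\ref{lem:w2}, equivalent expressions
dominate each other. They thus have the same profile, conflicts and bounds, and
from now on we exchange them freely.

\medskip\noindent\textbf{Layouts.}
A \emph{block} is a profile of the form $(\{N\},\emptyset)$ or
$(\emptyset,Q')$. It is a block \emph{of} $(P,Q)$ if it is included in $(P,Q)$
componentwise. Let $E$ have profile $(P,Q)$ and be built by $\sh$ and $+$ from
distinguished subexpressions, its \emph{pieces}, whose profiles are blocks. The
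\emph{scope} of a piece $A$ is $\sigma(A)=P(H)$, where $H^+$ is the nearest
iteration strictly above $A$. If there is no such iteration, then
$\sigma(A)=P\cup\{\top\}$, where $\top$ is a new element. We write
$\con_\top(E)=\con(E)$, and $\con_N(E)=\{m:(N,m)\in\bnd(E)\}$ for $N\in P$.

\begin{lemma}\label{lem:scope}
Let $E$ be as above.
\begin{enumerate}
\item[(a)] Let $j\ge1$, let $w$ be over $\Sigma(E)$, and put $u_\top(w)=j$.
Then $w\in L(E)^j$ iff $j\le u_P(w)$ and, for every piece $A$, the value
$\ell_A(w)$ is finite and at most $u_{\sigma(A)}(w)$.
\item[(b)] For $N\in P\cup\{\top\}$, the set $\con_N(E)$ is the union of the
sets $\con(A)$ over the pieces $A$ with $N\in\sigma(A)\setminus P(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a single piece this is Lemma~\ref{lem:interval}. For $F\sh G$ we take
the conjunction of the conditions for $F$ and $G$. Scopes without $\top$ do not
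change. For the others, $u_{\sigma(A)}(w)=j$ as soon as $j\le u_P(w)$.

For $F^+$ we need $w\in L(F)^i$ for some $i\ge j$. The conditions that involve
$i$ are $i\le u_P(w)$, and $\ell_A(w)\le i$ for the pieces whose scope in $F$
contains $\top$. A suitable $i$ exists iff $j$ and all these values
$\ell_A(w)$ are finite and at most $u_P(w)$. The scope of these pieces in $F^+$
is $P$, as required.

(b) The conflicts of a piece are passed upwards until the first iteration, and
no others arise. This settles $N=\top$. On the way, they form bounds with
exactly the elements of $\sigma(A)\setminus P(A)$ other than $\top$. No bound
$(N,m)$ with $N\in P$ arises inside a piece, because the piece that contains
$N$ has alphabet $\Sigma(N)$.
\end{proof}

An \emph{atom} is a disjunction, or an expression that has a conflict and a
one-member profile. A \emph{filler} is a closed expression with a one-member
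profile. The profiles of both are blocks, and every atom has a conflict. A
\emph{layout} is an expression as above whose pieces are atoms and fillers,
with $\sigma(A)\ne P(A)$ for every atom $A$ among them.

\begin{lemma}\label{lem:layout}
Every expression is equivalent to a layout.
\end{lemma}
\begin{proof}
We first ignore the condition on scopes and use induction. Symbols and
disjunctions are atoms, and the cases $\sh$ and $+$ are immediate. Consider
$F^?$. If $F$ is nullable, then $F^?\equiv F$. If $\sk(F)$ is not a
$\vee$-node, then $F^?$ has a one-member profile, so it is an atom or a filler.
In the remaining case, (S2) shows that $F^?$ is equivalent to some $G^?\mid H$
or $(G^?\mid H)^+$.

Now let $A$ be an atom with $\sigma(A)=P(A)$. Then $u_{\sigma(A)}=u_A$, so
Lemma~\ref{lem:scope}(a) asks only that $\ell_A(w)$ be finite. We may therefore
replace the piece $A$ by the piece $A^+$. If its profile has one member, $A^+$
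is a filler. Otherwise $A$ is nullable, and (S3) turns $A^+$ into a
concatenation of fillers. The scopes of the other pieces do not change.
\end{proof}

A \emph{plan} for $(P,Q)$ is a set of pairs $(\beta,\sigma)$, whose first
components are pairwise disjoint blocks of $(P,Q)$, such that:
\begin{itemize}
\item[(P1)] $P(\beta)\subsetneq\sigma$, and either $\sigma\subseteq P$ or
$\sigma=P\cup\{\top\}$;
\item[(P2)] the sets $\sigma$ form a laminar family;
\item[(P3)] for any two pairs, $P(\beta)\cap\sigma'\ne\emptyset$ implies
$\sigma\subseteq\sigma'$.
\end{itemize}
Every subset of a plan is a plan. The profiles and scopes of the atoms of a
layout form a plan, because iterations are nested or disjoint and each scope
comes from the nearest one.

Conversely, suppose that we have a plan, an atom for each of its blocks, and a
filler for each remaining member of $(P,Q)$. We \emph{assemble} a layout with
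this plan as follows. Go through $P\cup\{\top\}$ and the sets $\sigma$ of the
plan, from small to large. Let $H_\sigma$ be the concatenation of
\begin{itemize}
\item the atoms paired with $\sigma$,
\item the fillers of those $N\in P$ for which $\sigma$ is the least of the sets
containing $N$,
\item the expressions $H_\tau^+$, for the maximal sets $\tau\subsetneq\sigma$,
and
\item the fillers of members of $Q$, if $\top\in\sigma$.
\end{itemize}
By (P3), an atom with a member $N\in P$ is also placed at the least set
containing $N$. Hence $P(H_\sigma)=\sigma\setminus\{\top\}$, and
$H_{P\cup\{\top\}}$ is the required layout.

\medskip\noindent\textbf{Budgets.}
Fix a sample $D$. We consider only profiles whose skeleton is respected by all
words of $D$. A \emph{budget} for a profile $\pi$ is either a function
$k:D\to\mathbb N_0$ that is positive on the words meeting $\pi$, or the special
value $\bot$. An expression $E$ \emph{fits} a function $k$ if $\ell_E\le k$ on
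$D$. It \emph{fits} $\bot$ if it is closed and $\ell_E$ is finite on $D$. In
the latter case it fits every budget for its profile, by (C2).

Every $\pi$ is the profile of an expression $\gen(\pi)$ that fits $\bot$. Take
$\gen\pr a=a^+$. For a $\vee$-node $T$ with children $O_1,\dots,O_r$, take
$\gen\pr T=(\gen\pr{O_1}\mid\dots\mid\gen\pr{O_r})^+$. For any other $(P,Q)$,
concatenate the $\gen\pr N$ for $N\in P$ and the $(\gen\pr O)^?$ for $O\in Q$.
By induction, this closed expression accepts all nonempty words over its
alphabet that respect its skeleton.

Given a budget $k$ for $\pi=(P,Q)$, we put $u_\top=k$. If $k=\bot$ and
$\top\in\sigma$, we read $u_\sigma$ as $\bot$. For nonempty
$\sigma\subseteq P\cup\{\top\}$, this makes $u_\sigma$ a budget for every block
of $\pi$, because a word of $D$ that meets $\pi$ meets and respects all members
of $P$. Moreover:
\begin{itemize}
\item[(F)] A layout with profile $\pi$ fits $k$ iff every filler fits $\bot$
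and every atom $A$ fits $u_{\sigma(A)}$.
\end{itemize}
To see this, call the layout $E$ and apply Lemma~\ref{lem:scope}(a) to the
restriction of each $w\in D$ that meets $\pi$. Use $j=\ell_E(w)$ for ``only
if''. For ``if'', use $j=\min(k(w),u_P(w))$, or $j=1$ when $k=\bot$. When
$k=\bot$, note also that $E$ is closed iff no atom has $\top$ in its scope.

A block $\beta$ is \emph{$k$-sharp} if some atom with profile $\beta$ fits $k$.
No block is $\bot$-sharp, and a $u_\sigma$-sharp block stays sharp when
$\sigma$ is replaced by a nonempty subset. For a $\vee$-node $T$ and
$k\neq\bot$, let $\Gamma_k(T)$ be the graph on $\dis(T)$ in which two vertices
are adjacent if some $w\in D$ with $k(w)=1$ meets both. Let $\chi_T(w)$ be $1$
if $w$ meets $T$, and $0$ otherwise.

\begin{lemma}\label{lem:sharp}
Let $\beta$ be a block with skeleton $T$, and let $k\ne\bot$.
\begin{enumerate}
\item[(a)] If $T$ is a leaf $a$, then $\beta$ is $k$-sharp iff $w(a)\le k(w)$
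for all $w\in D$.
\item[(b)] If $T$ is a $\vee$-node, then $\beta$ is $k$-sharp iff $\Gamma_k(T)$
is disconnected.
\item[(c)] If $T$ is a $\wedge$-node, then $\beta$ is $k$-sharp iff some block
of $\pr T$ with at most two members is $u_{\man(T)\cup\{\top\}}$-sharp.
\item[(d)] If $\beta$ is $k$-sharp, then every block $\beta_0\subsetneq\beta$
can be extended by one further member of $\beta$ to a $k$-sharp block.
\end{enumerate}
Sharpness is decidable in polynomial time.
\end{lemma}
\begin{proof}
(a) The atoms in question are equivalent to $a$ or to $a^?$.

(b) By (S2), an atom with profile $\beta$ is a disjunction $F\mid G$. If it
fits $k$, then $\ell_F+\ell_G\le k$, so no word with $k(w)=1$ meets both
operands. Conversely, let $T=T_1\vee T_2$ with no edge between the two sides.
Then $\chi_{T_1}+\chi_{T_2}\le k$. So $\gen\pr{T_1}\mid\gen\pr{T_2}$ fits $k$,
and it still does with a $?$ on each operand.

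(d) Here $\beta$ has several members, so (b) applies and the vertices are these
members. We can add one of them to $\beta_0$ so that the result intersects two
components. It then induces a disconnected graph.

(c) Here $\beta=(\emptyset,\{T\})$. By (S1) and Lemma~\ref{lem:layout}, $\beta$
is $k$-sharp iff some layout with profile $\pr T$ fits $k$ and has an atom with
$\top$ in its scope. By (F), the block of that atom is sharp for this scope.
Conversely, given such a block, concatenate a witnessing atom with fillers
$\gen(\cdot)$ for the other members. By (d), blocks with at most two members
suffice.

The resulting recursive test visits each node of $T$ at most once, since blocks
with two members are decided directly by (b).
\end{proof}

\noindent\textbf{The second phase.}
Given $\pi$ and $k$, a pair $(\beta,\sigma)\notin\Pi$ is \emph{addable} to a
plan $\Pi$ if $\Pi\cup\{(\beta,\sigma)\}$ is a plan and $\beta$ is
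$u_\sigma$-sharp. We order pairs by componentwise inclusion.

\begin{algorithm}[$\fit(\pi,k)$]\label{alg:fit}\mbox{}\\
\textbf{Input:} a profile $\pi$, with skeleton $T$, and a budget $k$ for it.\\
\textbf{Output:} an expression with profile $\pi$ that fits $k$.
\begin{enumerate}
\item If $\pi=\pr a$, return $a$ if $\pi$ is $k$-sharp, and $a^+$ otherwise.
\item If $\pi=(\emptyset,\{T\})$, return $\fit(\pr T,k)^?$.
\item If $T$ is a $\vee$-node and $\pi$ is $k$-sharp, write $T=T_1\vee T_2$
with no edge of $\Gamma_k(T)$ between the two sides. Let $\pi_i=\pr{T_i}$ if
$\pi=\pr T$, and $\pi_i=\pr{T_i}^?$ otherwise. Compute
$F=\fit(\pi_1,k-\chi_{T_2})$ and then $G=\fit(\pi_2,k-\ell_F)$. Return
$F\mid G$.
\item If $T$ is a $\vee$-node with children $O_1,\dots,O_r$ and $\pi=\pr T$,
return $(\fit(\pr{O_1},\bot)\mid\dots\mid\fit(\pr{O_r},\bot))^+$.
\item Otherwise start from $\Pi=\emptyset$. While some pair is addable to
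$\Pi$, add a maximal addable pair, one with $\top$ if possible. Then take the
atom $\fit(\beta,u_\sigma)$ for each $(\beta,\sigma)\in\Pi$, and the filler
$\fit(\beta,\bot)$ for each unused one-member block $\beta$ of $\pi$. Return
the layout assembled from them.
\end{enumerate}
\end{algorithm}

\begin{example}
We continue Example~\ref{ex:skeleton} with the constant budget $1$. Line~5
pairs both children of the root with the scope that contains $\top$. Line~3
then separates $a\tr m$ from $e\wedge s$. For $a\tr m$, the word $taamm$ rules
out $\top$, but $m$ can be paired with $\{a\}$. This gives
$(a^+\sh m^?)^+\equiv(a\sh m^?)^+$. For $e\wedge s$, the only pair added is $s$
with $\{e,s,\top\}$, which gives $e^+\sh s$. We have obtained
rule~\eqref{eq:book}.
\end{example}

\begin{lemma}\label{lem:sound}
Algorithm~\ref{alg:fit} runs in polynomial time. Its output has profile $\pi$
and fits $k$, and it is an atom whenever $\pi$ is a $k$-sharp block.
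\end{lemma}
\begin{proof}
In line~5, $\pi$ has at least two members. If $P(\pi)\ne\emptyset$, then $\pi$
is not a block. If $P(\pi)=\emptyset$, the only possible scope is $\{\top\}$,
and $\pi$ is not $k$-sharp. So the blocks used are smaller than $\pi$. Hence
the calls issued by one call have disjoint and strictly smaller alphabets,
except in line~2, which is never used twice in a row. There are thus
$O(|\Sigma(\pi)|)$ calls.

We prove the claims about the output by induction on the recursion. In line~3,
$\chi_{T_1}+\chi_{T_2}\le k$, so the first argument $k-\chi_{T_2}$ is a budget.
Since $F$ fits it, $k-\ell_F\ge\chi_{T_2}$ is a budget too, and
$\ell_F+\ell_G\le k$. The output of line~4 fits $\bot$. In line~5 the pieces
are atoms and fillers by induction, and (F) applies. The outputs of lines~1
and~2 clearly fit $k$, and in every line the profile is $\pi$ by construction.

A $k$-sharp block is handled in line~1, 2 or~3, and only line~2 needs comment.
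If $T$ is a leaf $a$, the output is $a^?$. If $T$ is a $\wedge$-node,
Lemma~\ref{lem:sharp}(c) shows that the inner call adds a pair with $\top$. Its
output then has a conflict, by Lemma~\ref{lem:scope}(b).

It remains to find a maximal addable pair. Let $\pi=(P,Q)$. For
$\tau\subseteq P\cup\{\top\}$, let $\cl(\tau)$ be the least superset $\sigma$
of $\tau$ that is closed under the following monotone rules:
\begin{itemize}
\item if $\top\in\sigma$, include $P$;
\item for $(\beta',\sigma')\in\Pi$, include $\sigma'$ if $\sigma$ intersects
$P(\beta')$, or if $\sigma$ intersects $\sigma'$ and is not a subset of it.
\end{itemize}
For a block $\beta$ disjoint from those in $\Pi$, the pair $(\beta,\sigma)$
extends $\Pi$ to a plan iff $P(\beta)\subsetneq\sigma=\cl(\sigma)$, and
$\sigma\subseteq\sigma'$ for every scope $\sigma'$ of $\Pi$ that intersects
$P(\beta)$. So if $(\beta,\sigma)$ is addable and
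$P(\beta)\subsetneq\tau\subseteq\sigma$, then $(\beta,\cl(\tau))$ is addable.

By this and Lemma~\ref{lem:sharp}(d), an addable pair, if there is one, is
found among the pairs $(\beta,\cl(P(\beta)\cup\{N\}))$ in which $\beta$ has at
most two members and $N\in P\cup\{\top\}$. We try $N=\top$ first. By the same
two facts, an addable pair $(\beta,\sigma)$ that is not maximal can be strictly
enlarged to an addable pair in one of two ways: by adding one member to
$\beta$, or by replacing $\sigma$ with some $\cl(\sigma\cup\{N\})$. Repeating
this yields a maximal pair in polynomial time.
\end{proof}

The next lemma gives both minimality and completeness.

\begin{lemma}\label{lem:rigid}
Let $E=\fit(\pi,k)$. If $E'$ fits $k$ and dominates $E$, then $E'\equiv E$.
\end{lemma}
\begin{proof}
We use induction on the recursion and distinguish the five lines.

\emph{Line 1.} $E'$ is equivalent to $a$ or to $a^+$. If $E=a$, domination
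excludes $a^+$. If $E=a^+$, then $a$ does not fit $k$.

\emph{Line 2.} By (S1), $E'\equiv F'^{\,?}$ for some $F'$ with profile $\pr T$.
This $F'$ fits $k$ and dominates $\fit(\pr T,k)$, so the two are equivalent.

\emph{Line 3.} Every $xy$ with $x\in\Sigma(T_1)$ and $y\in\Sigma(T_2)$ is a
conflict of $E$, hence of $E'$. Descend in $E'$ through $\mid$ and $?$ until
reaching symbols, iterations or concatenations. Suppose that one of these
operands has symbols of both $T_1$ and $T_2$. By (C3), its conflicts connect
all its symbols. This is impossible, since an iteration has no conflicts and a
concatenation has none between its two sides.

We can therefore regroup the operands as $E'\equiv F'\mid G'$, with
$\Sigma(F')=\Sigma(T_1)$ and $\Sigma(G')=\Sigma(T_2)$. We put a $?$ on both
sides if $E'$ is nullable. Then $F'$ and $G'$ have profiles $\pi_1$ and
$\pi_2$, and they dominate $F$ and $G$ by (C3) and (B). From
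$\ell_{F'}+\ell_{G'}\le k$ and $\ell_{G'}\ge\chi_{T_2}$ we see that $F'$ fits
$k-\chi_{T_2}$. So $F'\equiv F$. Then $G'$ fits $k-\ell_F$, and so
$G'\equiv G$.

\emph{Line 4.} The profile $\pi$ has one member and is not $k$-sharp, so $E'$
is closed. Both $E$ and $E'$ are thus closed and non-nullable, and by (C2) it
suffices to show $E'^{\,*}\equiv E^*$. Take the subexpressions $E'_O$ given by
(S3). Each $(E'_O)^+$ fits $\bot$. By (B), it dominates the closed expression
$\fit(\pr O,\bot)$, so the two are equivalent. Now (S3) gives
$E'^{\,*}\equiv E^*$.

\emph{Line 5.} By Lemma~\ref{lem:layout} we may assume that $E'$ is a layout,
with some plan $\Pi'$. By (F), $\beta'$ is $u_{\sigma'}$-sharp for every
$(\beta',\sigma')\in\Pi'$. Hence every pair of $\Pi'$ is addable to every
subset of $\Pi'$ that does not contain it.

Let $A$ be the atom of $E$ for a pair $(\beta,\sigma)\in\Pi$. We claim that
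$E'$ has an atom $A'$ whose pair $(\beta',\sigma')$ satisfies
\begin{equation}\label{eq:above}
\beta\subseteq\beta',\qquad\sigma\subseteq\sigma',\qquad\con(A)\subseteq\con(A').
\end{equation}
Take any $N$ in the nonempty set $\sigma\setminus P(\beta)$. By
Lemma~\ref{lem:scope}(b) and domination,
$\con(A)\subseteq\con_N(E)\subseteq\con_N(E')$. So each conflict of $A$ is a
conflict of an atom of $E'$ with $N$ in its scope. All symbols of $A$ lie in a
single piece $A'$ of $E'$. This is clear if $\beta$ has one member. Otherwise
$A$ is a disjunction, and its conflicts connect all its symbols. Since $A$ has
a conflict, $A'$ is an atom, $\con(A)\subseteq\con(A')$, and $N\in\sigma'$. As
$N$ was arbitrary and $P(\beta)\subseteq P(\beta')\subseteq\sigma'$, we
obtain~\eqref{eq:above}.

Now go through the pairs of $\Pi$ in the order in which they were added.
Suppose that all pairs before $(\beta,\sigma)$ belong to $\Pi'$. The pair
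$(\beta',\sigma')$ of~\eqref{eq:above} is none of them, since their blocks are
disjoint from $\beta$. It was therefore addable when $(\beta,\sigma)$ was
chosen, and maximality gives $(\beta',\sigma')=(\beta,\sigma)$. Thus
$\Pi\subseteq\Pi'$. Since no pair is addable to the final $\Pi$, we have
$\Pi=\Pi'$.

The pieces of $E$ and $E'$ now correspond one to one, with equal profiles. By
(F), each piece of $E'$ fits the budget with which its counterpart was
computed. It also dominates that counterpart: use (B) for bounds
and~\eqref{eq:above} for conflicts, fillers having none. By induction,
corresponding pieces are equivalent. The scope of a filler plays no role in
Lemma~\ref{lem:scope}(a), because of (C2) and $1\le j\le u_P(w)$. That lemma,
with $j=1$, therefore gives $E'\equiv E$.
\end{proof}

We can now put the two phases together.

\begin{algorithm}[$\learner_{\mathit{NME}}(D)$]\label{alg:nme}\mbox{}\\
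\textbf{Input:} a sample $D$ of words.\\
\textbf{Output:} a minimal NME consistent with $D$.
\begin{enumerate}
\item If $D=\{\eps\}$, return $\epsilon$.
\item Let $T=\skeleton(D,\Sigma(D))$. Let $\pi=\pr T^?$ if $\eps\in D$, and
$\pi=\pr T$ otherwise.
\item Return $\fit(\pi,\mathbf 1)$, where $\mathbf 1$ is the constant budget
$1$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:nme}
The NME are learnable in polynomial time and data from positive examples.
Algorithm~\ref{alg:nme} returns a minimal NME for every sample. An expression
with $n$ symbols has a characteristic sample of $O(n^2)$ words, all
$2$-bounded.
\end{theorem}
\begin{proof}
The sample $\{\eps\}$ and the target $\epsilon$, for which
$\CS_\epsilon=\{\eps\}$, are trivial. Otherwise let $E$ be the output. It is
computed in polynomial time and fits $\mathbf 1$, by
Lemmas~\ref{lem:skeleton} and~\ref{lem:sound}. So it accepts all nonempty words
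of $D$, and it is nullable iff $\eps\in D$. This proves soundness.

For minimality, let $D\subseteq L(E')\subseteq L(E)$. Then
$\Sigma(E')=\Sigma(D)$, and $E'$ is nullable iff $\eps\in D$. By
Lemma~\ref{lem:support}, $D\subseteq\Resp(\sk(E'))\subseteq\Resp(T)$, so
$\sk(E')=T$ by Lemma~\ref{lem:skeleton}. Thus $E'$ has profile $\pi$. Since
$W_2(E')\subseteq L(E)$, it dominates $E$. It also fits $\mathbf 1$, so
$E'\equiv E$ by Lemma~\ref{lem:rigid}.

For completeness, let $E'$ be the target, put $\CS_{E'}=W_1(E')\cup W_2(E')$,
and let $\CS_{E'}\subseteq D\subseteq L(E')$. By Corollary~\ref{cor:w1}, $E'$
has profile $\pi$. It fits $\mathbf 1$, and it dominates $E$ because
$W_2(E')\subseteq D\subseteq L(E)$. Lemma~\ref{lem:rigid} again gives
$E'\equiv E$.
\end{proof}

\section{Learning NMS from positive examples}\label{sec:nms}

We now derive the main result. As in~\cite{CiSt13}, each rule is learned
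separately. For a sample $D$ of trees, let $D_a$ be the set of children words
of the nodes labeled $a$. It can be read off DAGs without unfolding them.

\begin{algorithm}[$\learner_{\mathit{NMS}}(D)$]\label{alg:nms}\mbox{}\\
\textbf{Input:} a sample $D$ of trees, given explicitly or as DAGs.\\
\textbf{Output:} a minimal NMS consistent with $D$, or \emph{null}.
\begin{enumerate}
\item If two trees of $D$ have different root labels, return \emph{null}.
\item Let $R_S(a)=\learner_{\mathit{NME}}(D_a)$ for $a\in\Sigma(D)$, and
$R_S(a)=\epsilon$ for all other $a$.
\item Return the schema $S$ with these rules and the common root label.
\end{enumerate}
\end{algorithm}

Soundness and the polynomial running time follow from Theorem~\ref{th:nme}.

To prove minimality, let $D\subseteq L(S')\subseteq L(S)$, and let
$a\in\Sigma(D)$. Let $E'_a$ be the restriction of $R_{S'}(a)$ to $\Sigma(D)$,
so that $D_a\subseteq L(E'_a)$. Take any $w\in L(E'_a)$. In a tree of $D$,
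choose a node labeled $a$, and replace its children by subtrees of trees of $D$
whose root labels form $w$. The new tree is in $L(S')$, hence in $L(S)$, and so
$w\in L(R_S(a))$. By the minimality of $R_S(a)$, we get $E'_a\equiv R_S(a)$.
The trees of $L(S)$ use only labels of $\Sigma(D)$, and therefore
$L(S)\subseteq L(S')$.

To prove completeness, let $S$ be a target with $L(S)\neq\emptyset$. Call a
label \emph{useful} if it occurs in $L(S)$, and let $n$ be the number of useful
labels. We restrict their rules to useful labels, which does not change $L(S)$.
The sample is built in three steps.
\begin{enumerate}
\item For each useful $b$, take a tree of least height that has root label $b$
and obeys the rules. Prune the children word of its root to a $1$-bounded word
$v_b\in L(R_S(b))$. The labels in $v_b$ have smaller least heights. We can thus
define $t_b$ recursively as the tree with root $b$ and subtrees $t_c$ for $c$
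in $v_b$. All the $t_b$ together form one DAG with $n$ nodes.
\item For each useful $a$, take a shortest sequence $b_0,\dots,b_p$ from the
root label to $a$ in which $b_{i+1}$ occurs in a word $w_i\in L(R_S(b_i))$.
Then $p<n$, and by pruning we can take each $w_i$ to be $1$-bounded.
\item For each $w\in\CS_{R_S(a)}$, form a path labeled $b_0,\dots,b_p$. Attach
trees $t_c$ so that the nodes of the path have the children words
$w_0,\dots,w_{p-1},w$. Put the resulting tree into $\CS_S$.
\end{enumerate}
This gives $O(n^3)$ trees of $L(S)$. Each has a DAG with at most $2n$ nodes,
all of out-degree at most $2n$. If $\CS_S\subseteq D\subseteq L(S)$, then
$\Sigma(D)$ is the set of useful labels, and
$\CS_{R_S(a)}\subseteq D_a\subseteq L(R_S(a))$ for each of them. By
Theorem~\ref{th:nme}, their rules are recovered up to equivalence, so the
output has language $L(S)$. We have proved the following.

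\begin{theorem}\label{th:main}
The NMS are learnable in polynomial time and data from positive examples.
Algorithm~\ref{alg:nms} returns a minimal NMS for every sample that has a
consistent one. A schema with nonempty language and $n$ labels has a
characteristic sample of $O(n^3)$ trees, each with a DAG of size $O(n^2)$.
\end{theorem}

\begin{remark}\label{rem:dms}
The theorem also fills a gap in the DMS case. Algorithm~1 of~\cite{CiSt13}
declares a set of several symbols required only if these symbols are pairwise
in conflict. On any sample of $(a\mid b)^+$ that includes $\{aa,ab,bb\}$, it
therefore returns $a^*\sh b^*$, which is neither the target nor minimal.

The statement of \cite[Theorem~4.4]{CiSt13}, with a DMS as output, is recovered
as follows. Up to equivalence, a DMS rule is a concatenation of clauses of two
forms: $(a_1\mid\dots\mid a_r)^+$, and a possibly optional disjunction of terms
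$a$ or $a^+$. Let $(P,Q)$ be its profile. The alphabets of the non-nullable
clauses are those of the members of $P$. The alphabets of the other clauses are
the connected components of the conflicts on the remaining symbols. The
conflicts inside a clause determine its form and its terms. Profile and
conflicts depend only on the language, so the rule can be read off any
equivalent NME. We apply this reading to each rule returned by
Algorithm~\ref{alg:nms}. If the result is not consistent with $D_a$, we use
instead the concatenation of all $b^*$. This learner is sound and complete for
the DMS.
\end{remark}

\section{Impact of negative examples}\label{sec:neg}

Suppose now that each example is marked as positive or negative, and that a
consistent concept has to accept the former and reject the latter.
Definition~\ref{def:learn} carries over, with $L(c)$ replaced by the set of
correctly marked examples. A sound learner then decides whether a consistent
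concept exists. Ciucanu and Staworko~\cite{CiSt13} use this observation to rule
out the DMS. Their reduction does not settle the question for a larger class,
so we give another one.

\begin{lemma}\label{lem:cons}
It is NP-complete to decide whether a set of positive and negative examples has
a consistent NME. The same holds for NMS.
\end{lemma}
\begin{proof}
A chain of unary operators collapses to $?$, $+$ or $*$. We can thus guess a
concept of polynomial size and check it by Lemma~\ref{lem:interval}.

For hardness we use positive one-in-three satisfiability, which is NP-complete
\cite[problem LO4]{GaJo79}. The input is a set $X$ and a nonempty family of
three-element subsets $c$ of $X$. The question is whether some $Y\subseteq X$
has exactly one element in each $c$. We view each $c$ as a word and use the
alphabet $X\cup\{z\}$.
\begin{itemize}
\item The positive examples are the one-letter words $x\in X$, the words
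$z\uplus c$, and the word in which every symbol occurs twice.
\item The negative examples are the words $zz\uplus c$.
\end{itemize}
Let $Y=\{y_1,\dots,y_p\}$ be a solution, with
$X\setminus Y=\{x_1,\dots,x_q\}$. The expression
\[
\bigl(((y_1\mid\dots\mid y_p)\sh z^?)\mid x_1\mid\dots\mid x_q\bigr)^+
\]
accepts exactly the nonempty words with $w(z)\le\sum_{y\in Y}w(y)$, so it is
consistent.

Conversely, let $E$ be consistent. By (C1) and the last positive example, $E$
is closed, so $L(E)$ is closed under $\uplus$. In particular $z\notin L(E)$.
For each concatenation that contains $z$, call its operand without $z$ a
\emph{partner}. If all partners were nullable, $z$ would be in $L(E)$. If two
were non-nullable, every word of $L(E)$ that meets the lower one would also
meet the upper one, contrary to $X\subseteq L(E)$. So exactly one partner $G$
is non-nullable. Let $Y=\Sigma(G)$.

Every word of $L(E)$ that contains $z$ meets $Y$, so each $c$ has an element in
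$Y$. For $y\in Y$, the fact that $y\in L(E)$ implies $y\in L(G)$, and hence
$zy\in L(E)$. If some $c=yy'x$ had two elements $y,y'\in Y$, then
$zz\uplus c=zy\uplus zy'\uplus x$ would be in $L(E)$. Thus $Y$ is a solution.

For schemas, turn each word into a tree of height one with a new root label
$r$. Every symbol of $X\cup\{z\}$ labels a leaf of a positive example. A
consistent schema therefore accepts one of these trees iff its rule for $r$
accepts the word, and we can restrict that rule to $X\cup\{z\}$. Conversely, a
consistent NME, used as the rule for $r$ with all other rules $\epsilon$, gives
a consistent schema.
\end{proof}

A polynomial learner would solve this problem in polynomial time, which gives
our last result.

\begin{theorem}\label{th:neg}
If $\mathrm P\ne\mathrm{NP}$, then neither the NME nor the NMS are learnable in
polynomial time and data from positive and negative examples.
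\end{theorem}

\section{Conclusions and future work}\label{sec:concl}

Learning unordered schemas from positive examples does not require rules of the
flat form used by the DMS. It is enough that no symbol is repeated within a
rule. Under that assumption alone, a minimal schema can be computed in
polynomial time, and a sample of polynomial size identifies the target. With
negative examples, already the consistency problem is NP-complete.

Three questions remain open. The first is whether $O(n)$ words suffice to
identify an expression with $n$ symbols. The second concerns numeric intervals.
Remark~\ref{rem:numeric} excludes them in general, but not when all finite
endpoints are below a known bound. In that case the profile no longer
determines $u_E$, so the second phase would need a new idea. The third is
whether our algorithm and that of~\cite{FrKo15} have a common generalization to
single-occurrence expressions that mix ordered and unordered concatenation.

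\end{document}
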